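# Probabilistic Non-interference Needs Exactly Four Variables in HyperPCTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carelli and Finkbeiner introduced Disintegration Temporal Logic (DTL) for probabilistic hyperproperties that condition on a history. Their leading example is Gray's probabilistic non-interference, which they consider to be beyond HyperPCTL. We determine how far conditioning can be replaced by independent copies of the system. Non-interference is in fact expressible in HyperPCTL, by one equation between two until-probabilities over four state variables. Our main result is the matching lower bound. Over finite Markov chains with real transition probabilities, no sentence with three state variables expresses non-interference, even with arbitrary nesting and ω-regular path formulas.

We also consider the least $k$ such that finitely many expectations over $k$ independent runs determine a property of such chains. This number is four for non-interference. Its maximum over the linear fragment of DTL is five, and it is infinite for a formula of the qualitative fragment. All the lower bounds rest on a Borsuk–Ulam theorem.

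## 1 Introduction

A standard way to verify a hyperproperty is self-composition: one runs several copies of a system side by side and checks an ordinary property of the product [2, 16]. The number of copies is the basic resource, since it is the exponent in the size of the product. For deterministic non-interference, two copies suffice. For Markov chains, the corresponding logic is HyperPCTL [1], in which each state variable stands for an independent copy.

Suppose a system has a high input $h$, a low input $l$ and a low output $o$. Gray's *probabilistic non-interference* [9] says that, given the low history, the high history does not help to predict the next output. Carelli and Finkbeiner [6] introduced DTL to express such conditions. In DTL the property reads

$$\mathsf{NI}:=\quad \mathbb P\Big(\Box\big(\mathbb P(o\mid[h,l,o])=\mathbb P(o\mid[l,o])\big)\Big)=1 .$$

It belongs to their *linear fragment*, for which they give a dedicated algorithm that is polynomial in the chain. They motivate DTL by stating, without proof, that HyperPCTL cannot express this property because it lacks conditional probabilities.

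We ask whether conditioning can be traded for copies, and how many copies are needed. We first show that $\mathsf{NI}$ is equivalent to an equation

$$\mathbb P(\mathit{agree}\ \mathcal U\ \mathit{plus})=\mathbb P(\mathit{agree}\ \mathcal U\ \mathit{minus})\tag{1}$$

over four runs from the initial state, where $\mathit{agree}$, $\mathit{plus}$ and $\mathit{minus}$ are propositional. So HyperPCTL does express non-interference, and checking it amounts to comparing two reachability probabilities. Four variables also suffice for perfect indistinguishability, the other security property studied in [6].

Our main result is that this improvement cannot be pushed further: *no HyperPCTL sentence with three state variables expresses non-interference*. The sentence may reuse its variables, nest quantifiers and probability operators freely, compare polynomials in probabilities, and use ω-regular path formulas.

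We also determine what happens for the two fragments of [6]. The *degree* of a property is the least $k$ such that finitely many expectations of bounded measurable functions of $k$ independent traces determine it. Non-interference has degree four. Every linear formula has degree at most five, and one has degree exactly five. A simple formula of the *qualitative fragment* has infinite degree.

The lower bounds concern expressibility, not running time. They hold over finite chains with real transition probabilities, as chains are defined in [1, 6].

We proceed as follows.

- Section 2 recalls the two logics and defines the degree.
- Section 3 gives the four-variable sentences and discusses earlier work.
- Section 4 develops the topological tool behind the lower bounds.
- Section 5 proves the degree bounds for the linear and qualitative fragments.
- Section 6 proves that three variables do not suffice.
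- Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Notations and Markov chains

A trace is a word $T\in(2^{AP})^\omega$. We write $T(n)$ for its letter at position $n\ge0$, and $T_A[n]$ for the projection of its first $n$ letters to $A\subseteq AP$. Exclusive or is written $\oplus$.

A *Markov chain* $M$ has a finite state set $S$, real transition probabilities, a labeling $S\to2^{AP}$, and an initial state, which is the only state labeled $\mathit{init}$. It induces a measure $\mu$ on traces. An initial distribution can be replaced by a fresh initial state without affecting the security properties considered here. The chain $M^k$ on $S^k$ runs $k$ independent copies of $M$ synchronously.

### 2.2 DTL

We recall what we need from [6]. A *cut* $C:AP\to\mathbb N\cup\{\omega\}$ reveals each proposition $a$ at the positions below $C(a)$. A formula is evaluated on a trace at a cut $C$ and a timestamp $n$, both initially zero.

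The operator $\mathbb P(\phi\mid[A],B)$ raises the cut to at least $n$ on $A$ and to $\omega$ on $B$. Its value is the conditional probability of $\phi$, evaluated at the new cut, given what that cut reveals. Empty conditions are omitted.

The *linear fragment* consists of the Boolean combinations of formulas $\mathbb P(\eta)=1$, where

$$\eta::=\ \mathbb P(\kappa\mid[A_1])=\mathbb P(\kappa\mid[A_2])\ \ \big|\ \ \Box\eta\ \ \big|\ \ \bigcirc\eta\ \ \big|\ \ \mathbb P(\eta\mid[B])=1$$

and $\kappa$ is an LTL formula. In the *qualitative fragment*, inner probabilities occur only in comparisons $=1$ and $>0$.

The formula $\mathsf{NI}$ thus says that, for every $n$, almost surely

$$\mu\big(o\in T(n)\mid T_{\{h,l,o\}}[n]\big)=\mu\big(o\in T(n)\mid T_{\{l,o\}}[n]\big).$$

This is the definition given in words in [6]. The formula displayed there has $\bigcirc o$ in place of the event $o$. Read literally, it skips one position between the history and the output. We call that variant $\mathsf{NI}^\circ$ and treat it as well.

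### 2.3 HyperPCTL

We work with an extension of HyperPCTL [1], denoted HyperPCTL$^\omega$. Its formulas with $k$ variables $\sigma_1,\dots,\sigma_k$ are

$$\varphi::=a_{\sigma_i}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists\sigma_i.\varphi\mid F\big(\mathbb P(\psi),\dots,\mathbb P(\psi)\big)>0,\qquad \psi::=\mathcal A(\varphi,\dots,\varphi).$$

Here $F$ is a polynomial with rational coefficients and $\mathcal A$ is a deterministic Rabin automaton. We call $F(\dots)>0$ a *comparison*. Equations are Boolean combinations of comparisons.

A state formula $\varphi$ is evaluated at a tuple $\bar s\in S^k$, and $\exists\sigma_i$ lets the $i$-th component range over $S$. The value of $\mathbb P(\mathcal A(\varphi_1,\dots,\varphi_j))$ is the probability that $\mathcal A$ accepts the sequence of truth values of $\varphi_1,\dots,\varphi_j$ along a path of $M^k$ from $\bar s$. The truth of a sentence does not depend on $\bar s$.

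HyperPCTL itself is the special case in which each path formula is a single next, until or bounded until.

### 2.4 Degree of a property

**Definition 1.** A *$k$-run statistic* is a map $\mu\mapsto\int g\,d\mu^{\otimes k}$, where $g$ is a bounded measurable function of $k$ traces. A family of statistics *determines* a property if any two Markov chains with the same values of these statistics either both have the property or both lack it. The *degree* of a property is the least $k$ such that finitely many $k$-run statistics determine it. If there is no such $k$, the degree is infinite.

The functions $g$ need not be definable in any logic, and the values of the statistics may be combined in any way.

## 3 Expressing properties in HyperPCTL

We abbreviate $a_{\sigma_i}$ by $a_i$. Every equation in this section is evaluated with all four runs in the initial state. Formally, it stands under the prefix $\forall\sigma_1\dots\forall\sigma_4.\ \bigwedge_i\mathit{init}_i\Rightarrow$.

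### 3.1 Probabilistic non-interference

Non-interference says that one $2\times2$ determinant vanishes for each history. The square of this determinant is a difference of two probabilities over four runs. We choose the events so that the runs first disagree right after the history. Events for different histories are then disjoint, and a single until operator sums over all of them.

Let $o\in B\subseteq A\subseteq AP$. Let $\mathit{agree}$ say that all four runs agree on $B$ and that runs 1 and 2 agree on $A$. Put

$$\mathit{split}:=(o_1\oplus o_3)\wedge(o_2\oplus o_4),$$

$$\mathit{plus}:=\mathit{split}\wedge\neg(o_1\oplus o_2),\qquad \mathit{minus}:=\mathit{split}\wedge(o_1\oplus o_2).$$

**Theorem 2.** *Equation (1) holds in $M$ if and only if $M\models\mathbb P\big(\Box(\mathbb P(o\mid[A])=\mathbb P(o\mid[B]))\big)=1$. In particular, a HyperPCTL sentence with four variables expresses $\mathsf{NI}$.*

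*Proof.* For $\rho\in(2^A)^n$ with projection $\rho_B$ to $B$, define

$$f_1=\mu\big(T_A[n]=\rho,\ o\in T(n)\big),\qquad g_1=\mu\big(T_B[n]=\rho_B,\ o\in T(n)\big).$$

Define $f_0$ and $g_0$ in the same way with $o\notin T(n)$.

Since $o\in B$, the formula $\mathit{split}$ contradicts $\mathit{agree}$. Each until in (1) can therefore be fulfilled at only one position $n$. We sum over $n$ and over the common $A$-history $\rho$ of runs 1 and 2. By independence of the runs,

$$\mathbb P(\mathit{agree}\ \mathcal U\ \mathit{plus})=\sum_{n,\rho}\big(f_1^2g_0^2+f_0^2g_1^2\big),\qquad \mathbb P(\mathit{agree}\ \mathcal U\ \mathit{minus})=\sum_{n,\rho}2f_0f_1g_0g_1 .$$

The difference is $\sum_{n,\rho}(f_1g_0-f_0g_1)^2$. A term vanishes exactly when $\rho$ has probability zero or $f_1/(f_0+f_1)=g_1/(g_0+g_1)$. ∎

**Example 3.** Let $h$ be a fair coin at position 1, let $o$ copy it at position 2, and let $h,l,o$ be false otherwise. The two sides of (1) are $1/8$ and $0$.

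**Remark 4.** For $\mathsf{NI}^\circ$, define $f_b$ and $g_b$ using position $n+1$. The sum of squares then counts, with signs, the indices $n$ such that $\mathit{agree}$ holds before $n$ and $\mathit{split}$ holds at $n+1$. If $\mathit{agree}$ first fails at $\tau$, then $\tau\ge1$, and the only candidates are $n=\tau-1$ and $n=\tau$.

Hence $\mathsf{NI}^\circ$ is expressed by adding $\mathbb P(\mathit{agree}\ \mathcal U\ (\neg\mathit{agree}\wedge\bigcirc\mathit{plus}))$ to the left side of (1), and the same term with $\mathit{minus}$ to the right side. This is a four-variable sentence of HyperPCTL$^\omega$.

### 3.2 Perfect indistinguishability

In [6], perfect indistinguishability is modeled as independence of the message trace, over a proposition $m$, and the ciphertext trace, over a proposition $c$.

**Corollary 5.** *A HyperPCTL sentence with four variables expresses that these two traces are independent.*

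*Proof.* By the chain rule, the traces are independent exactly when three conditions hold at every position:

1. The law of $m$ given both histories equals its law given the history of $m$.
2. The law of $c$ given both histories equals its law given the history of $c$.
3. Given both histories, the current values of $m$ and $c$ are independent.

The first two are instances of Theorem 2. For the third, use (1) with the following formulas. Let $\mathit{agree}$ say that all runs agree on $m$ and $c$. Let $\mathit{split}$ say that runs 1 and 3 differ on both propositions, and so do runs 2 and 4. Let $\mathit{plus}$ and $\mathit{minus}$ be the cases of $\mathit{split}$ in which $m_1\oplus c_1\oplus m_2\oplus c_2$ is false and true, respectively.

Write $f_{ab}$ for the probability of a given joint history followed by $(m,c)=(a,b)$. This history contributes

$$\Big(\sum_{a,b\in\{0,1\}}(-1)^{a+b}f_{ab}\,f_{1-a,1-b}\Big)^2=4\,(f_{00}f_{11}-f_{01}f_{10})^2$$

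to the difference of the two sides. All these terms vanish exactly when the third condition holds. ∎

### 3.3 Related logics and methods

HyperPCTL [1] and HyperPCTL\* [18] were used to specify versions of non-interference about an initial secret. The history-based version and both DTL fragments are taken from [6], whose algorithms are unaffected by our results. Equation (1) is also a HyperPCTL\* formula. That logic can additionally keep one sampled path fixed while resampling others, and our lower bounds do not cover this feature.

Detecting dependence by a sum of squares over a few samples is classical. Hoeffding [10] uses five samples, and Bergsma and Dassios [3] use four. Canonne, Diakonikolas, Kane and Stewart [5] test conditional independence with a four-sample statistic for each value of the conditioning variable. Theorem 2 adds the observation that the first disagreement packs all histories into one until formula.

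The closest threshold we know concerns permutations: 4-point densities characterize quasirandomness, while 3-point densities do not (see Král' and Pikhurko [11] and the references there). That lower bound defeats one fixed family of statistics. Ours must defeat every finite family, as well as nested formulas.

Hiding a parity from a logic with few variables is the idea of Cai, Fürer and Immerman [4], although our construction is not based on their graphs. The theorem we use comes from work on the topological Tverberg problem [13, 15, 17]. Dol'nikov and Karasev [7] use theorems of this kind to make polynomials symmetric on subspaces. The index in Section 4 is a variant of standard equivariant indices [8, 12], and the coloring step in Lemma 9 is a standard argument of Lusternik–Schnirelmann theory [14].

## 4 Hiding a parity

A polynomial of degree less than $k$ has the same average over the even and the odd vectors in $\{\pm1\}^k$. Equal averages are not enough for a lower bound, because we need two individual chains with exactly equal statistics. This section provides that step.

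### 4.1 Sign matrices

Fix $k\ge2$ and $N\ge1$. Let $H=\{\pm1\}^k$, a group under coordinatewise multiplication. A vector is *even* if the product of its coordinates is $1$, and *odd* otherwise. The even vectors form a subgroup $G\cong(\mathbb Z/2)^{k-1}$.

Let $Z$ be the compact set of real $N\times k$ matrices $z$ whose rows have the form

$$z_y=t_y\,x_y,\qquad x_y\in H,\quad t_y\ge0,\quad \sum_yt_y=1 .$$

The weights $t_y$ are continuous functions of $z$. When $t_y>0$, we call $x_y$ a *sign row* of $z$. The group $H$ acts on $Z$ by changing the signs of columns, which preserves the weights.

Let $Z^+$ consist of the matrices whose sign rows are all even. As a $G$-space, it is the $N$-fold join $G*\dots*G$. We will use the following observation.

> **(∗)** For $z\in Z^+$, the orbit $Hz$ contains a matrix whose sign rows are all odd, and a matrix that has $(1,\dots,1)$ as a sign row.

For the first matrix, act by any odd vector. For the second, act by a sign row of $z$.

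**Definition 6.** A continuous map $f:Z\to\mathbb R^R$ is *balanced* if $\sum_{s\in G}f(sz)=\sum_{s\in H\setminus G}f(sz)$ for all $z\in Z$.

A map is balanced whenever its coordinates are polynomials of degree less than $k$ in the entries and weights of $z$. Indeed, each monomial contains no entry from some column. Flipping that column preserves the monomial and exchanges $G$ with $H\setminus G$.

### 4.2 Making balanced maps constant

We use the following Borsuk–Ulam theorem.

**Theorem 7** (Özaydin [13], Volovikov [17], Sarkaria [15]). *Let $G=(\mathbb Z/2)^r$ with $r\ge1$. Let $W$ be a real representation of $G$ that has no nonzero fixed vector and satisfies $\dim W<N$. Then every continuous $G$-equivariant map from the $N$-fold join $G*\dots*G$ to $W$ has a zero.*

Let $Y\subseteq Z^+$ be compact and $G$-invariant. A *witness* for $Y$ is a continuous map $Y\to\mathbb R^n$ that is non-constant on every $G$-orbit in $Y$. The inclusion map is a witness, since $G$ acts freely. Let $\operatorname{ind}Y$ be the least $n$ for which a witness exists. Then $\operatorname{ind}Y=0$ exactly when $Y$ is empty.

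**Lemma 8.** $\operatorname{ind}Z^+\ge N/2^{k-1}$.

*Proof.* Let $g:Z^+\to\mathbb R^n$ be a witness. Let $W$ be the space of functions $G\to\mathbb R^n$ with sum zero, on which $G$ acts by translation. It has dimension $n(|G|-1)$ and no nonzero fixed vector. The map

$$z\mapsto\Big(g(sz)-\tfrac1{|G|}\textstyle\sum_{s'\in G}g(s'z)\Big)_{s\in G}$$

from $Z^+$ to $W$ is continuous and equivariant, and it has no zero. Theorem 7 gives $n(|G|-1)\ge N$. ∎

The next lemma fixes the value of a balanced map while keeping the index large. It can therefore be applied repeatedly, once for each comparison in a nested formula.

**Lemma 9.** *Let $Y\subseteq Z^+$ be compact and $G$-invariant, and let $f:Z\to\mathbb R^R$ be balanced. There is a compact $G$-invariant $Y'\subseteq Y$ such that $f$ is constant on $HY'$ and*

$$\operatorname{ind}Y'+2\ \ge\ \frac{\operatorname{ind}Y+2}{R+1}.$$

*Proof.* **Constancy on each orbit.** Fix an odd vector $s_1$ and put $f'(z)=(f(z),f(s_1z))\in\mathbb R^{2R}$. Let $Y_1$ be the set of $z\in Y$ such that $f'$ is constant on $Gz$. It is compact and $G$-invariant.

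For $z\in Y_1$, the map $f$ is constant on $Gz$ and on $s_1Gz$. The two constants coincide because $f$ is balanced. So $f$ is constant on $Hz$.

By Tietze's theorem, any witness $g$ for $Y_1$ extends continuously to $Y$. The pair $(g,f')$ is then a witness for $Y$. Hence

$$\operatorname{ind}Y\le\operatorname{ind}Y_1+2R.\tag{2}$$

**Choosing a value.** The fibers $Y_1\cap f^{-1}(c)$, for $c\in\mathbb R^R$, are compact and $G$-invariant, and their indices are at most $\operatorname{ind}Y$. Let $Y'$ be a fiber of largest index $n$. Then $f$ is constant on $HY'$. We claim that

$$\operatorname{ind}Y_1\le(R+1)\,n.\tag{3}$$

For each $c$, take a witness into $\mathbb R^n$ for the fiber over $c$, and extend it continuously to $g_c:Y_1\to\mathbb R^n$. The orbits on which $g_c$ is constant form a compact set whose image under $f$ misses $c$. So $c$ has an open neighborhood $U_c$ such that $g_c$ is non-constant on every orbit in $Y_1\cap f^{-1}(U_c)$.

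Take an $R$-simplex containing $f(Y_1)$. Subdivide it barycentrically, at least once, until the open star of each vertex $v$ lies in some $U_{c(v)}$. Each vertex is the barycenter of a face of the previous subdivision, and we color it by the dimension of that face. There are $R+1$ colors, and the vertices of any simplex have distinct colors. Let $\lambda_v$ be the barycentric coordinate function of $v$, and put

$$g^{j}(z)=\sum_{v\text{ of color }j}\lambda_v(f(z))\,g_{c(v)}(z),\qquad j=0,\dots,R .$$

Given $z\in Y_1$, choose $v$ with $\lambda_v(f(z))>0$, and let $j$ be its color. No other vertex of color $j$ has a positive coordinate at $f(z)$. Since $f$ is constant on $Gz$, the restriction of $g^j$ to $Gz$ is a positive multiple of $g_{c(v)}$, and so it is non-constant.

Thus $(g^0,\dots,g^R)$ is a witness for $Y_1$, which proves (3). Together, (2) and (3) give $\operatorname{ind}Y+2\le(R+1)(n+2)$. ∎

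## 5 Linear and Qualitative Fragments

**Theorem 10.** *Over finite Markov chains with real transition probabilities:*

1. *$\mathsf{NI}$ and $\mathsf{NI}^\circ$ have degree exactly four.*
2. *Every formula of the linear fragment has degree at most five. The formula $\mathbb P\big(\Box(\mathbb P(o\mid[l,a])=\mathbb P(o\mid[l,b]))\big)=1$ has degree exactly five.*
3. *The qualitative formula $\mathbb P\big(\mathbb P(\Diamond o\mid l)>0\big)=1$ has infinite degree.*

### 5.1 Upper bounds

**Lemma 11.** *Every linear formula has degree at most five. If $A_2\subseteq A_1$ in each of its equations, it has degree at most four.*

*Proof.* A Boolean combination is determined by the statistics of its parts. So consider $\mathbb P(\eta)=1$, where $\eta$ ends in the equation $\mathbb P(\kappa\mid[A_1])=\mathbb P(\kappa\mid[A_2])$ and has $j$ occurrences of $\Box$ above it. We remove the operators from the outside in:

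- $\Box\eta'$ holds almost surely at $(C,n)$ iff $\eta'$ does at $(C,n+d)$ for every $d\in\mathbb N$.
- $\bigcirc\eta'$ holds almost surely at $(C,n)$ iff $\eta'$ does at $(C,n+1)$.
- $\mathbb P(\eta'\mid[B])=1$ holds almost surely iff $\eta'$ does at the updated cut.

Hence $\mathbb P(\eta)=1$ holds iff, for every $d\in\mathbb N^j$, the equation holds almost surely at a finite cut and a timestamp determined by $d$.

Fix $d$. The two sides of the equation are the conditional probabilities of one event $K$ given two finite partitions $\mathcal P_1$ and $\mathcal P_2$ of the traces. None of $K,\mathcal P_1,\mathcal P_2$ depends on $\mu$. The sides agree almost surely iff

$$\sum_{U\in\mathcal P_1,\ U'\in\mathcal P_2}\mu(U\cap U')\,\big(\mu(U\cap K)\,\mu(U')-\mu(U)\,\mu(U'\cap K)\big)^2=0.\tag{4}$$

Define

$$g_d(T_0,\dots,T_4)=\big(\mathbf 1_K(T_1)-\mathbf 1_K(T_3)\big)\big(\mathbf 1_K(T_2)-\mathbf 1_K(T_4)\big)$$

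if $T_1,T_2$ lie in the $\mathcal P_1$-class of $T_0$ and $T_3,T_4$ lie in its $\mathcal P_2$-class. Otherwise let $g_d=0$. The expectation of $g_d$ is the nonnegative sum in (4). So $\mathbb P(\eta)=1$ holds iff the bounded function $\sum_d2^{-(d_1+\dots+d_j)}g_d$ has expectation zero.

If $A_2\subseteq A_1$, then $\mathcal P_1$ refines $\mathcal P_2$, and we substitute $T_1$ for $T_0$. The expectation becomes the sum of the squares in (4) over the pairs $U\subseteq U'$, without the weights. It vanishes under the same condition. ∎

### 5.2 Lower bounds

A *gadget* assigns to each $x\in\{\pm1\}^k$ a distribution $Q(x)$ on a fixed finite set of finite words over $2^{AP\setminus\{l,\mathit{init}\}}$. Each probability $Q(x)(w)$ must be an affine function of $x$.

Let $N=2^L$, and index the rows of a matrix $z\in Z$ by the words $y\in(2^{\{l\}})^L$. From its initial state, the chain $M_z$ chooses a pair $(y,w)$ with probability $t_y\,Q(x_y)(w)$. It then emits $y\,w\,\emptyset^\omega$.

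**Lemma 12.** *Let $E\subseteq\{\pm1\}^k$ contain every odd vector but not $(1,\dots,1)$. Suppose that, for all $L$ and $z$, the chain $M_z$ has a given property iff all sign rows of $z$ lie in $E$. Then the property has degree at least $k$.*

*Proof.* The probability $t_yQ(x_y)(w)$ is linear in $t_y$ and the entries of $z_y$. Hence any $R$ statistics of $k-1$ runs, evaluated on $M_z$, form a balanced map $f$.

Choose $L$ with $N/2^{k-1}>2R$. By Lemmas 8 and 9, $f$ is constant on $Hz$ for some $z\in Z^+$. By (∗), this orbit yields one chain with the property and one without it. ∎

*Proof of Theorem 10.* The upper bounds follow from Lemma 11. For each lower bound we give a gadget. Throughout, $u,v\in\{\pm1\}$.

**Non-interference.** Let $w_{uv}$ be the following word of length three. Its first letter is $\{h\}$ if $u=1$, its last letter is $\{o\}$ if $v=1$, and all other letters are empty. Take $k=4$ and

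$$Q(x)(w_{uv})=\frac{1+\alpha u+\beta v}4,\qquad \alpha=\frac{x_1+x_2}4,\quad\beta=\frac{x_3+x_4}4 .$$

Only one position can carry $o$. For that position, both $\mathsf{NI}$ and $\mathsf{NI}^\circ$ compare

$$\mathbb E[v\mid y,u]=\frac{\beta}{1+\alpha u}\qquad\text{with}\qquad\mathbb E[v\mid y]=\beta.\tag{5}$$

These agree iff $\alpha\beta=0$. If $\alpha\beta\ne0$, then $x_1=x_2$ and $x_3=x_4$, so $x$ is even. Moreover, $\alpha\beta\neq0$ for $x=(1,1,1,1)$. Lemma 12 applies.

**Incomparable observations.** Take $k=5$ and

$$\alpha=\frac{x_1+x_2}8,\qquad\beta=\frac{x_3+x_4}8,\qquad\gamma=\frac{1+x_5}{16}.$$

The words have length two and encode three signs $u,u',v$. The first letter contains $a$ iff $u=1$, and $b$ iff $u'=1$. The second contains $o$ iff $v=1$. No other propositions occur.

Give a word probability $(1+\alpha u+\beta v)/4-\gamma$ if $u=u'$, and probability $\gamma$ otherwise. These numbers are nonnegative and sum to one. Summing over $u'$, respectively $u$, gives

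$$\mathbb E[v\mid y,u]=\frac\beta{1+\alpha u},\qquad \mathbb E[v\mid y,u']=\frac\beta{1+\alpha u'} .$$

They agree almost surely iff $\alpha\beta=0$ or the event $u\ne u'$ has probability zero. This is the condition $\alpha\beta\gamma=0$. It fails exactly when $x_1=x_2$, $x_3=x_4$ and $x_5=1$. All such vectors are even and $(1,\dots,1)$ is among them, so Lemma 12 applies.

**The qualitative formula.** For any $k\ge2$, let $Q(x)$ emit the letter $\{o\}$ with probability $\sum_i(1-x_i)/(2k)$, and $\emptyset$ otherwise. The entire $l$-trace reveals exactly $y$. So $\mathbb P(\Diamond o\mid l)$ is positive iff $x_y\ne(1,\dots,1)$. By Lemma 12, the degree is at least $k$ for every $k$. ∎

## 6 Three-Variable Fragment

We now prove the main result.

**Theorem 13.** *No HyperPCTL$^\omega$ sentence with three state variables expresses $\mathsf{NI}$, or $\mathsf{NI}^\circ$, over finite Markov chains with real transition probabilities. This holds already for chains that are acyclic apart from one absorbing state.*

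Theorem 10 does not imply this. A state quantifier can select a state that is about to emit a particular word $y$, and use it to inspect the probabilities that belong to $y$. A sentence therefore has access to a number of statistics that grows with the chain.

We use two devices against this. The gadget parameters are split among three parts of the chain, so that inspecting two parts reveals nothing useful. A long delay then ensures that a run from the initial state starts emitting only after the selected word has ended.

### 6.1 Markov chain construction

Fix a three-variable sentence $\varphi$. Let $N=2^L$ and $\ell=L+3$, where $L$ will be chosen later. We use the words $y\,w_{uv}$ from Section 5.2, which have length $\ell$. The chain has the following states:

- the *root*, which is the initial state and is labeled $\{\mathit{init}\}$;
- three *corridors* $c_{i,1},\dots,c_{i,2\ell}$, for $i=1,2,3$, with empty labels;
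- for each word $y\,w_{uv}$, a sequence of $\ell$ *line states* labeled by its letters;
- an absorbing *sink* with empty label.

The root moves to each $c_{i,1}$ with probability $1/3$. Corridors and lines are traversed deterministically, and each line leads to the sink. From $c_{i,2\ell}$, the chain enters the line of $y\,w_{uv}$ with probability

$$\frac{1+\alpha_{i,y}\,u+\beta_{i,y}\,v}{4N}.$$

Write $\theta_i=(\alpha_i,\beta_i)\in\mathbb R^N\times\mathbb R^N$ for the parameters of corridor $i$. The vector $\theta=(\theta_1,\theta_2,\theta_3)$ ranges over the cube $\Theta=(-\frac12,\frac12)^{6N}$. We denote the chain by $M_\theta$.

By the calculation in (5), each of $\mathsf{NI}$ and $\mathsf{NI}^\circ$ holds in $M_\theta$ iff

$$\Big(\sum_i\alpha_{i,y}\Big)\Big(\sum_i\beta_{i,y}\Big)=0\quad\text{for every }y.\tag{6}$$

**Polynomials.** A *marking* $\Lambda$ assigns an arbitrary subset of $S^3$ to each state subformula of $\varphi$. There are finitely many markings.

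Let $\psi$ be a path subformula, $q$ a state of its automaton, and $\bar s\in S^3$. Let $p^\Lambda_{\psi,q,\bar s}(\theta)$ be the probability that the automaton, started in $q$, accepts a path of $M_\theta^3$ from $\bar s$ when truth values are read from $\Lambda$.

There are finitely many such paths, and each of the three runs takes at most one transition that depends on $\theta$. So $p^\Lambda_{\psi,q,\bar s}$ is a polynomial of degree at most three.

For a comparison $\xi=(F(\dots)>0)$ in $\varphi$, substitute these polynomials into $F$, using the initial automaton states. This gives a polynomial $F^\Lambda_{\xi,\bar s}$. If $\Lambda$ is correct in $M_\theta$ for the proper subformulas of $\xi$, then $\xi$ holds at $\bar s$ iff $F^\Lambda_{\xi,\bar s}(\theta)>0$.

**Base point.** Let $V=\{\theta:\theta_1+\theta_2+\theta_3=0\}$. Consider the finitely many polynomials $F^\Lambda_{\xi,\bar s}$, for all $\Lambda$, $\xi$ and $\bar s$. Choose $\theta^0\in V\cap\Theta$ at which each of them is nonzero, unless it vanishes identically on $V$. Then $\theta^0$ has a neighborhood $\Omega$ in $V\cap\Theta$ on which each of them has constant sign in $\{-,0,+\}$.

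**Perturbation.** Take $k=4$ in Section 4, and write $z^1,\dots,z^4$ for the columns of $z\in Z$. Put

$$\delta(z)=\varepsilon\,(z^1+z^2,\ z^3+z^4),\qquad\theta(z)=\theta^0+\big(\delta(z),\delta(z),\delta(z)\big).$$

Let $\theta^{(i)}(z)$ be obtained from $\theta(z)$ by subtracting $3\delta(z)$ from the $i$-th component. This point lies in $V$. Choose $\varepsilon>0$ so small that $\theta(z)\in\Theta$ and $\theta^{(i)}(z)\in\Omega$ for all $z$ and $i$.

By (6), for either version of non-interference,

$$M_{\theta(z)}\text{ is non-interfering}\iff(x_1+x_2)(x_3+x_4)=0\text{ for every sign row }x\text{ of }z.\tag{7}$$

### 6.2 Correctness and the lower bound

Call a triple of states *plain* if it contains no line state. There are only $(6\ell+2)^3$ plain triples, a number polylogarithmic in $N$. The next lemma shows that it suffices to control these.

**Lemma 14.** *Fix a marking $\Lambda$, a comparison $\xi$, and a set $D\subseteq Z$ with $D=-D$. Suppose that $p^\Lambda_{\psi,q,\bar s}(\theta(z))$ is constant on $D$ for every argument $\mathbb P(\psi)$ of $\xi$, every state $q$ of its automaton, and every plain triple $\bar s$. Then for every triple $\bar s$, the sign of $F^\Lambda_{\xi,\bar s}(\theta(z))$ is constant on $D$.*

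*Proof.* For plain triples this is immediate. So let $\bar s$ contain a line state. The order of the components plays no role in the following cases.

**Case 1: $\bar s$ does not contain the root.** The other two components meet at most two corridors. So some corridor $i$ is never visited from $\bar s$, and $F^\Lambda_{\xi,\bar s}$ does not depend on $\theta_i$. Its value at $\theta(z)$ therefore equals its value at $\theta^{(i)}(z)\in\Omega$. Its sign is constant on $\Omega$.

**Case 2: $\bar s$ contains the root, and the third component is the root or some $c_{i,j}$ with $j\le\ell$.** Run $M_\theta^3$ for $\ell$ steps. The run from the line state reaches the sink, and neither of the other runs enters a line. So no transition depending on $\theta$ is taken, and the triple reached is plain.

Each $p^\Lambda_{\psi,q,\bar s}$ is thus a combination of probabilities at plain triples, with coefficients independent of $\theta$. It is constant on $D$, and so is $F^\Lambda_{\xi,\bar s}$.

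**Case 3: $\bar s$ contains the root, and the third component is a line state, the sink, or a corridor state at a position $j>\ell$.** Choose a corridor $i$ that does not contain the third component. After $2\ell$ steps, the run from the root is at some $c_{i',2\ell}$ and the other two runs are in the sink. Splitting according to $i'$ and the automaton state $q'$ at that time gives

$$p^\Lambda_{\psi,q,\bar s}(\theta)=\sum_{i',q'}a_{i',q'}(\theta)\;b_{i',q'}(\theta_{i'}).$$

Here $a_{i',q'}$ is the probability of reaching that situation. It does not depend on $\theta_i$, because no run has left corridor $i$. The factor $b_{i',q'}$ is the acceptance probability from $q'$ at the plain triple formed by $c_{i',2\ell}$ and two sinks. It is an affine function of $\theta_{i'}$.

Let $z\in D$. Since $-z\in D$ and $\delta(-z)=-\delta(z)$, the hypothesis gives

$$b_{i,q'}\big(\theta^0_i+\delta(z)\big)=b_{i,q'}\big(\theta^0_i-\delta(z)\big).$$

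So the linear part of $b_{i,q'}$ vanishes at $\delta(z)$. Subtracting $3\delta(z)$ from $\theta_i$ therefore changes no factor in the sum. Hence $F^\Lambda_{\xi,\bar s}$ has the same value at $\theta(z)$ as at $\theta^{(i)}(z)\in\Omega$, and we conclude as in Case 1. ∎

*Proof of Theorem 13.* Let $K\ge1$ bound both the number of comparisons in $\varphi$ and the number of pairs $(\psi,q)$. Put $R=K(6\ell+2)^3$. Since $R$ is polynomial in $L$, we can choose $L$ with

$$N/8>2(R+1)^K .$$

We process the state subformulas of $\varphi$ from the inside out. We maintain a compact $G$-invariant set $Y\subseteq Z^+$ with two properties:

1. Each processed subformula defines the same subset of $S^3$ in all chains $M_{\theta(z)}$ with $z\in HY$.
2. After $j$ comparisons have been processed, $\operatorname{ind}Y+2\ge(N/8)/(R+1)^j$.

By the choice of $L$, the second property keeps $Y$ nonempty. Initially we take $Y=Z^+$ and use Lemma 8.

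**Atoms, Boolean operators and quantifiers.** All the chains have the same states and labels. These steps therefore preserve both properties without changing $Y$.

**Comparisons.** Let $\xi$ be the next comparison. Choose a marking $\Lambda$ that gives each processed subformula its common truth set. Let $f(z)$ list the values $p^\Lambda_{\psi,q,\bar s}(\theta(z))$ that occur in the hypothesis of Lemma 14.

There are at most $R$ such values. Each is a polynomial of degree at most three in the entries of $z$, so $f$ is balanced. Replace $Y$ by the set $Y'$ from Lemma 9. This maintains the second property and makes $f$ constant on $D=HY'$.

We have $D=-D$, and $\Lambda$ is correct for the proper subformulas of $\xi$ in every $M_{\theta(z)}$ with $z\in D$. By Lemma 14, $\xi$ defines the same subset of $S^3$ in all these chains. This maintains the first property.

**The two chains.** Once $\varphi$ has been processed, pick $z\in Y$. By (∗) and (7), the orbit $Hz$ yields one chain that satisfies non-interference and one that violates it. The sentence $\varphi$ has the same truth value in both. ∎

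**Remark 15.** For fixed $L$, the set of $\theta$ on which $\varphi$ and non-interference disagree is semialgebraic over $\mathbb Q$. Since it is nonempty, it contains a point with real algebraic coordinates. So Theorem 13 also holds for chains with algebraic probabilities. We do not prove it for chains restricted to rational probabilities.

## 7 Conclusion

Gray's probabilistic non-interference is expressible in HyperPCTL with four state variables, and over finite chains with real probabilities it is not expressible with three. Over the same chains, five independent runs are sufficient for every formula of the linear fragment of DTL, and necessary for some. For the qualitative fragment, no number of runs is sufficient.

Three questions remain open. Does Theorem 13 hold for rational chains? Does it hold with arbitrarily many state variables, if each probability operator mentions at most three? How many path variables does non-interference need in full HyperPCTL\*?
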